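# An Optimal Task–Risk Bridge for Time-Multiplexed Photonic Quantum Reservoirs with Arbitrary Receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

The prediction risk of a time-multiplexed (TDM) photonic reservoir was recently shown to depend on the task through finitely many statistics, provided that the receiver is polynomial in the output moments. Their number can be exponential in the window length $L$. We extend this bridge to arbitrary measurements and determine how many statistics are needed to fix the risk within $\varepsilon$.

(i) *Task features*: let each modulator have amplitude transmission $e^{-\gamma}$ and phase swing $\pm\kappa$ with $\kappa\le\pi/2$, and put $\sinh\xi=\sinh\gamma/\sin\kappa$. For weak light, $L^{\ln(1/\varepsilon)/\xi+O(1)}$ statistics are necessary and sufficient to serve all circuits and all bounded receivers. At any brightness and small loss, the exponent is $\Theta((m+\ln(1/\varepsilon))/\xi)$ for $m$ retained modes.

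(ii) *Encoding*: low-degree statistics of the encoding features determine the averaged output state in trace norm, however deep the circuit is.

(iii) *Readout*: the bridge extends to the best joint measurement of all shots, whereas threshold clicks admit no exact finite bridge.

On a fixed lossy TDM topology the number of statistics is bounded independently of $L$. Without loss it must be exponential in $L$.

## 1 Introduction

A photonic reservoir writes a time series onto light, mixes it in a fixed network and fits a linear readout to the measured features [2,3]. Time multiplexing makes the network deep at little hardware cost, since a photon can pass the same modulator at many time steps. It is then natural to ask which properties of the data the reservoir can respond to.

Zhang, Zhou, Jiang, Chen and Tang [1] answered this for receivers whose mean features and shot noise are polynomials in the output moments. By their Theorem 1, the ridge risk depends on the task only through the means of finitely many monomials, their correlations with the target, and the first two moments of the target. This leaves two problems.

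First, the theorem excludes most measurements. Threshold clicks are handled in [1] by a separate approximation, specific to Gaussian states. Second, under gate encoding the dictionary can be exponentially large in the window length, and it was not known how much of it is needed.

We solve both problems. The answer is governed by one number $\xi$, defined from the loss $\gamma$ and the gain $\kappa$ of a modulator by

$$
\sinh\xi=\frac{\sinh\gamma}{\sin\hat\kappa},\qquad \hat\kappa=\min(\kappa,\pi/2).\tag{1}
$$

The results are as follows.

1. *Task features.* For every receiver, statistics of degree at most $D$ determine the risk up to an error that is exponentially small in $D$ and independent of depth and window length (Theorem 1). The rate is exactly $\xi$ for moment-polynomial receivers, for clicks at the squeezing used in [1], and for all bounded receivers in weak light. Theorem 2 determines the least number of statistics.
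2. *Encoding.* These bounds come from a trace-norm statement about the whole output state (Theorem 3). It covers gate and source encodings, and Gaussian and Fock sources.
3. *Readout.* The same kind of statistics determine the risk optimized over all measurements (Corollary 4). A tolerance is unavoidable for every bounded receiver whose mean feature varies over zero-mean Gaussian states (Proposition 5).
4. *Topology.* On a fixed lossy TDM topology, a number of characteristic-function values polynomial in $1/\varepsilon$ and independent of $L$ suffices (Corollary 6). Without loss, exponentially many statistics are needed even at constant accuracy (Proposition 7).

As in [1], we study the population risk on a given law of windows, and a statistic is an expectation under that law. The lower bounds allow any such statistics and any rule for computing the risk from them.

**Related work.** The closest work is [1], whose model and risk we adopt. Finite Fourier spectra of encoded circuits appear in [4,5] and finite-shot capacity in [6]. Recent papers treat task alignment for bosonic reservoirs with first- and second-moment readout [7] and the optimization of the measured observable [8].

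Low-order truncations are known for noisy qubit circuits on average over their parameters [9], and for boson sampling on average over interferometers [10–12]. Our bounds hold for each circuit and each task. A Möbius change of the tunable loads is used in [13] to improve low-order expansions of metasurface models, and holomorphy of passive networks is used in [14] to bound the separation of two tuner settings. Both ideas appear in our proof.

Several other tools are established ones. The moment series of a density operator goes back to [15] and its analytic continuation in the loss to [16]. Three-circles arguments were used for lossy population recovery in [17]. The link between low-order indistinguishability and polynomial approximation is developed in [18]. Our passage from order to dimension follows the pattern-matrix method [19], using the designs of [20]. What is new, to our knowledge, is the bridge for all receivers, the sharp rate (1), and the matching bounds on the number of statistics.

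Appendix A contains the proofs.

## 2 Setting

### 2.1 Circuits and modulators

A window is a vector $G\in[-1,1]^L$, where $L$ counts all drive components. A *circuit* is a time-unrolled passive linear network with vacuum loss modes, together with an input state and $m$ retained output modes. Detection loss belongs to the network. We write $T(G)$ for the transfer matrix to the retained modes, which is a contraction, and $\rho(G)$ for their state.

Following [1], each gate matrix is affine in finitely many gate features, and each normally ordered input moment is a polynomial in finitely many source features. We take an order-$k$ input moment to have total degree at most $k$, as it has for all three source encodings of [1]. Features are bounded functions of $G$, and their conjugates count as features.

**Lossy modulators.** A *modulator* multiplies one mode by

$$
u_g=e^{-\gamma+i\kappa_gG_{\alpha(g)}},\qquad |\kappa_g|\le\kappa .
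$$

A circuit is *$\gamma$-lossy* if all its drive-dependent gates are modulators. Its fixed gates are arbitrary and may be lossless, and one drive component may feed many modulators. We assume $\kappa>0$ and, except in Proposition 7, $\gamma>0$.

This includes the lossy TDM template of [1], with $n_R$ rails and $n_L$ loops. Between fixed changes of basis, a coupling gate is a pair of phases $e^{\pm i\kappa G_\alpha}$. Suppose $\eta=\max(\eta_{\rm loop},\eta_{\det})<1$. Every port active in a time step then ends it with power transmission at most $\eta$. Uniform loss commutes with passive gates, so it can be spread over the at most $2n_L$ drive-dependent gates of the step. This gives $\gamma=\ln(1/\eta)/(4n_L)$.

The *recentred feature* of a modulator is

$$
w_g=\frac{u_g-u_0}{1-u_0u_g},\qquad\text{where}\quad \frac{2u_0}{1+u_0^2}=\frac{\cos\hat\kappa}{\cosh\gamma},\quad 0\le u_0<1.\tag{2}
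$$

It satisfies $|w_g|\le e^{-\xi}$, and $w_g=\pm ie^{-\xi}$ at phase $\pm\hat\kappa$ (Appendix A.1).

### 2.2 Sources

Let $a$ be the vector of input annihilation operators. The input has *brightness* $\nu$ if, for every window, every unit vector $x$ and every $k$,

$$
\big\langle (x\cdot a)^{\dagger k}(x\cdot a)^k\big\rangle\le k!\,\nu^k.\tag{3}
$$

A zero-mean Gaussian input with covariance $V$ (vacuum $V=I$) has brightness $\|V-I\|/2$. For squeezing $r$ this is $(e^{2r}-1)/2$. A Fock input with at most $n$ photons per mode has brightness $n$. Neither value depends on the number of sources. A displacement vector $\beta$ raises $\nu$ to at most $(\sqrt\nu+\|\beta\|)^2$.

### 2.3 Receivers

A *receiver* is any measurement of the retained modes together with a real feature vector $f$ of the outcome. The readout sees the average $\hat z$ of $f$ over $S$ shots. Its conditional mean is $z(G)$ and its conditional covariance is $\Omega(G)/S$.

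We assume a uniformly bounded fourth moment and scale $f$ so that $\mathbb E(\|f\|^4\mid G)\le1$. The receiver is *bounded* if $\|f\|\le1$. As in [1], it is *moment-polynomial* if $z$ and $\Omega$ are polynomials in the normally ordered output moments.

### 2.4 Learning task and finite-shot ridge readout

A *task* $P$ is a probability law of $(G,y)$ with $|y|\le1$, for example the empirical law of a rescaled training set. Vector targets are treated coordinatewise. With $A=\operatorname{Cov}\hat z$ and $C=\operatorname{Cov}(z,y)$, the ridge head $(A+\lambda)^{-1}C$ has risk [1, Eq. (4)]

$$
R_P=\operatorname{Var}y-C^\top\big[(A+\lambda)^{-1}+\lambda(A+\lambda)^{-2}\big]C.\tag{4}
$$

A pseudo-inverse is used if $A+\lambda$ is singular.

Two tasks *agree on* a dictionary of functions $\phi(G)$ if they have the same $\mathbb E\phi$, $\mathbb E(y\phi)$ and $\mathbb Ey^2$. All dictionaries contain the constant $1$. Real statistics $\phi_1(G,y),\dots,\phi_K(G,y)$ are *$\varepsilon$-sufficient* for a class of circuits and receivers if any two tasks with the same $\mathbb E\phi_i$ have risks within $\varepsilon$ throughout the class.

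**Conditions.** (C1) Given $G$, the shots are independent of each other and of $y$. (C2) The feature scaling and $\lambda\ge0$ are fixed. (C3) The number $\ell\in(0,1]$ satisfies $A+\lambda\succeq\ell$ for one of the two tasks being compared. For $\lambda>0$ one can take $\ell=\min(\lambda,1)$. At $\lambda=0$, a positive definite averaged shot noise supplies $\ell$.

## 3 The bridge for arbitrary receivers

We use two dictionaries. The first, $\mathcal M_N$, consists of the monomials occurring in products of output moments whose orders sum to at most $N$. Dictionaries of this kind are the ones in [1]. The second, $\mathcal D_D$, consists of the monomials of total degree at most $D$ in the $w_g$, the $\bar w_g$ and the source features. With boundedly many distinct features per drive component, $|\mathcal D_D|=O(L^D)$.

Put $\bar\xi=\min(\xi,\ln2)$, $\nu_1=\max(\nu,1/2)$ and

$$
c_\nu=\frac{\ln^2\!\big(1+7/(16\nu_1)\big)}{\ln16\cdot\ln(16\nu_1+7)}.\tag{5}
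$$

### 3.1 Task features: how much the risk reads from the data

**Theorem 1 (Task–risk bridge for every receiver).** *Assume (C1)–(C3), and let the circuit have $m$ retained modes and brightness $\nu$. The following bounds hold at every shot budget.*

*(a) For every circuit and receiver, tasks that agree on $\mathcal M_N$ satisfy*
$$|R_P-R_Q|\le 52\cdot2^m\,\ell^{-2}\,2^{-c_\nu N/2}.$$

*(b) For every $\gamma$-lossy circuit and every receiver, tasks that agree on $\mathcal D_D$ satisfy*
$$|R_P-R_Q|\le 52\cdot2^m\,\ell^{-2}\,e^{-c_\nu\bar\xi D/2}.$$

*(c) If in (b) the sources are drive independent, then*
$$|R_P-R_Q|\le C_0\,\ell^{-2}\,e^{-\xi D}$$
*for moment-polynomial receivers at every $\nu$, for threshold clicks when $\nu<1$, and for all bounded receivers when $\nu<1/2$. The constant $C_0$ depends only on the receiver, $m$ and $\nu$. In the last case one can take $C_0=52(1-2\nu)^{-2m}$.*

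The proof, in Appendix A.4, applies Theorem 3 below to the difference of the two tasks. The bounds do not involve the window length or the number of gates. The squeezing $r=0.5$ of [1] gives $\nu<0.86$, so part (c) covers all four receivers studied there. Proposition 9 shows that the rate $\xi$ cannot be improved in any of the three cases.

To count statistics, fix $m$, $\nu>0$, $\gamma$, $\kappa$, $S$ and $\lambda>0$. Let $\mathcal C_L$ be the class of $\gamma$-lossy circuits on $L$ components with $m$ retained modes, gains in $\{0,\pm\kappa\}$ and drive-independent sources of brightness $\nu$. Let $K(L,\varepsilon)$ be the least size of a family that is $\varepsilon$-sufficient for $\mathcal C_L$ and all bounded receivers.

**Theorem 2 (Optimal number of statistics).** *There is $\varepsilon_0(\nu,\lambda)>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the lower and upper limits of $\ln K(L,\varepsilon)/\ln L$ as $L\to\infty$ are both:*

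*(a) $\ln(1/\varepsilon)/\xi+O(1)$ if $\nu<1/2$, where the $O(1)$ term is bounded uniformly in $\varepsilon$;*

*(b) $\Theta\big((m+\ln(1/\varepsilon))/\xi\big)$ for every $\nu$ if $\xi\le\ln2$, with constants depending only on $\nu$ and $\lambda$.*

*Proof.* All circuits in $\mathcal C_L$ share the same $2L$ nonconstant features, so agreement on $\mathcal D_D$ is expressed by at most $2\binom{2L+D}{D}+1$ real statistics. Theorem 1(c) and (b) give the upper bounds.

By Propositions 9(a) and 10, the lower limit is at least $\ln(c/\varepsilon)/\xi-2$, with $c=c(\nu,\lambda)$. This proves (a). For $\xi\le\ln2$ and small $\varepsilon$, this bound is at least $\ln(1/\varepsilon)/(2\xi)$, which proves (b) when $m<m_0(\nu)$. For $m\ge m_0$, Propositions 9(b) and 10 also give the bound $cm/\xi$. Taking the larger of the two completes the proof. ∎

### 3.2 Encoding: low-degree statistics determine the averaged state

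A signed measure *annihilates* a dictionary if each member integrates to zero. We write $\|\sigma\|$ for its total variation norm.

**Theorem 3 (State bridge).** *Let $\sigma$ be a finite signed measure on windows and let $j\ge1$. Then $\big\|\int\rho(G)^{\otimes j}\,d\sigma\big\|_1$ is at most*

*(a) $\|\sigma\|\,2^{jm}\,2^{-c_\nu N}$, if $\sigma$ annihilates $\mathcal M_N$;*

*(b) $\|\sigma\|\,2^{jm}e^{-c_\nu\bar\xi D}$, if the circuit is $\gamma$-lossy and $\sigma$ annihilates $\mathcal D_D$;*

*(c) $\|\sigma\|(1-2\nu)^{-jm}e^{-\xi D}$, if in (b) the sources are drive independent and $\nu<1/2$.*

*Idea of the proof.* Multiply every $w_g$ by one complex number $\zeta$. The network stays passive for $|\zeta|\le e^{\xi}$, so its moments are bounded on that disc whatever its depth. Their integrals against $\sigma$ vanish to high order at $\zeta=0$, and the Schwarz lemma makes them small at $\zeta=1$. For weak light the state is a convergent series in its moments. For bright light that series can diverge, and we reach the state by two steps of analytic continuation. The full proof is in Appendices A.2 and A.3.

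### 3.3 Readout: optimal measurements and exact dictionaries

Let $R_P^{\rm opt}$ be the infimum of the mean squared error over all joint measurements of $\rho(G)^{\otimes S}$ and all predictors based on the outcome. This includes adaptive measurements and nonlinear readouts.

**Corollary 4 (Optimized receivers).** *For a $\gamma$-lossy circuit, tasks that agree on $\mathcal D_D$ satisfy*
$$|R_P^{\rm opt}-R_Q^{\rm opt}|\le6\cdot2^{Sm}e^{-c_\nu\bar\xi D}.$$

*Proof.* Predictions $\hat y$ may be clipped to $[-1,1]$. In $\mathbb Ey^2-2\mathbb E(y\hat y)+\mathbb E\hat y^2$, the first term is common to the two tasks. Each of the other two differences is the mean of an observable of norm at most one in $\int\rho^{\otimes S}d\sigma$, where $\|\sigma\|\le2$ and $\sigma$ annihilates $\mathcal D_D$. Apply Theorem 3(b) and take infima. ∎

Theorem 1 has an error term, whereas the bridge of [1] is exact. The next result shows that the error term cannot be removed.

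**Proposition 5 (No exact finite bridge).** *Suppose the mean feature of a bounded receiver is not constant on zero-mean Gaussian states, as is the case for threshold clicks. Then no finite family of statistics is $0$-sufficient for this receiver on $\mathcal C_1$.*

## 4 Topology-imposed limits

Fix the graph of a $\gamma$-lossy circuit, its gains and its drive assignments, and let the fixed gates vary. A modulator *precedes* another modulator, or a retained output, if some path leads from the first to the second without meeting a further modulator. The *branching* $B$ is the largest number of predecessors.

In the TDM template, regard the redistributed loss on idle ports as modulators of gain zero. Each step then contains complete layers of $n_R+n_L$ modulators. A modulator is fed either by the previous layer or by the last layers of $n_L$ earlier steps. Hence $B\le n_L(n_R+n_L)$ for all delays.

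**Corollary 6 (A dictionary independent of the window length).** *Let the topology have branching $B$, let the sources be drive independent with brightness $\nu$, and let $\lambda>0$ and $0<\varepsilon<1$. Put $\ell=\min(\lambda,1)$ and*

$$
D=\left\lceil\frac{2\ln\big(52\cdot2^m/(\ell^2\varepsilon)\big)}{c_\nu\min(\gamma,\ln2)}\right\rceil .
$$

*There is a set of at most $2^{(B+3)(m+D)}$ frequencies $\omega$ such that $\mathbb Ee^{i\omega\cdot G}$, $\mathbb E(ye^{i\omega\cdot G})$ and $\mathbb Ey^2$ determine the risk within $\varepsilon$. The same set serves every choice of fixed gates, sources, receiver and shot budget.*

These are the characteristic-function statistics of [1], but their number no longer grows with $L$. For fixed $B,m,\nu,\lambda$ and small $\gamma$ it is $(1/\varepsilon)^{O(1/\gamma)}$. For fixed $\kappa$, this exponent is optimal up to a constant factor.

**Proposition 7 (Loss is necessary).** *Let $\gamma\ge0$ and $n_0=\lceil\pi/(2\kappa)\rceil$. There is $c(\nu,\lambda)>0$ with the following property. Whenever $1\le k\le L$ and $ce^{-2\gamma n_0k}>\varepsilon$, some topology of branching $2$, read by one click detector, requires at least $2^{k-1}$ statistics for $\varepsilon$-sufficiency. In particular, $2^{L-1}$ statistics are required when $\gamma=0$ and $\varepsilon<c$.*

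**Remark 8 (Stationary gates).** The lower bounds use fixed gates that vary between time steps, as the general model of [1] allows. Suppose instead that the gates repeat, and that their matrix entries are described by $p$ real numbers. For a fixed input and a moment-polynomial receiver, $z$, $zz^\top$ and $\Omega$ are polynomials of degree $O(L)$ in each of these numbers. Their coefficients form an exact dictionary of size $O(L^p)$.

## 5 Optimality

A *sign window* has $G_\alpha=x_\alpha\hat\kappa/\kappa$ with $x_\alpha=\pm1$. Consider pairs of tasks on sign windows, with $y=\pm1$, in which $y$ and any $D$ components have the same joint law. Such tasks agree on $\mathcal D_D$. Let $E_D$ be the supremum of $|R_P-R_Q|$ over these pairs, all $L$, all circuits in $\mathcal C_L$ and all bounded receivers.

**Proposition 9 (High orders are visible).** *There are $c>0$ and $m_0$, depending only on $\nu$ and $\lambda$, such that:*

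*(a) $E_D\ge ce^{-\xi(D+2)}$ for every $D\ge0$. One click detector suffices, and the same gap is obtained with the photon number as feature.*

*(b) If $\xi\le\ln2$ and $m\ge m_0$, then $E_D\ge1/(4+4\lambda)$ for all $D<cm/\xi$.*

*(c) If $\xi\le\ln2$, then $E_D\ge ce^{-12\xi(D+1)/\sqrt\nu}$ for infinitely many $D$.*

Part (a) rests on the fact that a loop with a fixed coupler physically implements the recentring map (2). Part (c) shows that some restriction on the brightness is needed in Theorem 1(c), already for clicks.

**Proposition 10 (From order to dimension).** *If $E_D>\varepsilon$, then $K(L,\varepsilon)\ge c'L^{D+1}$ for all large $L$, where $c'>0$ does not depend on $L$.*

## 6 Discussion and outlook

The topology decides which interactions between lags can occur, and the modulator decides how many lags can act together. In weak light, at accuracy $\varepsilon$ and small loss, that number is about $(\sin\hat\kappa/\gamma)\ln(1/\varepsilon)$. Further loops, lossless storage and more elaborate single-shot receivers do not raise its leading term. The circuits attaining it use thermal light and click detection, so nonclassical sources do not raise it either.

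**Open questions.** For general receivers with $\nu\ge1/2$, we have determined the rate only up to a factor depending on $\nu$. For large $\nu$ and small loss, that factor lies between order $1/(\nu^2\ln\nu)$ and order $1/\sqrt\nu$. The constant (5) has not been optimized, and we have made no numerical tests. Kerr interactions and feedback inside the loops are not covered.

## A Proofs

### A.1 Recentred features and brightness

For $u=e^{-\gamma+i\varphi}$ and $w=(u-u_0)/(1-u_0u)$,

$$
1-|w|^2=\frac{(1-u_0^2)(1-|u|^2)}{|1-u_0u|^2},\qquad
w=\frac{u+u_0^2\bar u-u_0(1+|u|^2)}{|1-u_0u|^2}.
$$

By the first identity, $|w|$ is nondecreasing in $|\varphi|\le\pi$. At $\varphi=\pm\hat\kappa$, the choice of $u_0$ makes $\operatorname{Re}w=0$. There

$$
\frac{|w|}{1-|w|^2}=\frac{|\operatorname{Im}u|}{1-|u|^2}=\frac{\sin\hat\kappa}{2\sinh\gamma}=\frac1{2\sinh\xi},
$$

so $w=\pm ie^{-\xi}$. If $\kappa\ge\pi/2$, then $u_0=0$ and $|w|=e^{-\gamma}=e^{-\xi}$ at every phase.

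For a zero-mean Gaussian input, let $v_\pm$ be the covariance eigenvalues of the mode $x\cdot a$. Then

$$
\sum_k\frac{s^k}{k!}\big\langle(x\cdot a)^{\dagger k}(x\cdot a)^k\big\rangle=\prod_\pm\big(1-s(v_\pm-1)/2\big)^{-1/2}.
$$

Since $|v_\pm-1|\le\|V-I\|=2\nu$, the coefficients are dominated by those of $(1-s\nu)^{-1}$. This is (3).

For a Fock input with occupations $n_i\le n$, the left side of (3) equals

$$
(k!)^2\sum_{|p|=k}\prod_i\binom{n_i}{p_i}\frac{|x_i|^{2p_i}}{p_i!}\le k!\,n^k.
$$

For a displacement, expand $(x\cdot a+x\cdot\beta)^k$ binomially on a purification. The triangle inequality bounds the norm by $\sqrt{k!}\,(\sqrt\nu+\|\beta\|)^k$.

### A.2 Two analytic families of operators

Fix a window and a purification $\psi$ of the input. Below, $p,q,l\in\mathbb N^m$ are multi-indices. For any contraction $T$ with $m$ rows, put $b=Ta$ and

$$\mu_k(T)=\sum_{|p|=k}\|b^p\psi\|^2/p!.$$

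If $x$ is a standard complex Gaussian vector in $\mathbb C^m$, then $\mathbb E\|(x\cdot b)^k\psi\|^2=(k!)^2\mu_k$. By (3) this is at most $k!\,\nu^k\,\mathbb E\|x\|^{2k}$. Hence

$$
\mu_k\le\nu^k\binom{m+k-1}{k},\qquad \sum_ks^k\mu_k\le(1-\nu s)^{-m}\quad(0\le s<1/\nu).\tag{6}
$$

**The moment series.** For two contractions $T,T'$, with $b'=T'a$, define

$$
X(c,t;T,T')=\sum_{p,q,l}\frac{t^{|p|+|q|}c^{|l|}}{l!\sqrt{p!\,q!}}\,\big\langle b'^{\,q+l}\psi,\,b^{p+l}\psi\big\rangle\,|p\rangle\langle q|.
$$

Choose $c_1$ with $c_1^2=c$ and set

$$
v=\sum_{p,l}\frac{t^{|p|}c_1^{|l|}}{\sqrt{p!\,l!}}\,|p\rangle\otimes|l\rangle\otimes b^{p+l}\psi .
$$

Define $v'$ in the same way from $\bar t$, $\bar c_1$ and $T'$. Then $X$ is the partial trace of $|v\rangle\langle v'|$ over the last two factors. The binomial theorem gives $\|v\|^2=\sum_k(|t|^2+|c|)^k\mu_k(T)$. Therefore

$$
\|X\|_1\le\big(1-\nu(|t|^2+|c|)\big)^{-m}\qquad\text{for }|t|^2+|c|<1/\nu.\tag{7}
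$$

By (6), the truncations to $|p+l|,|q+l|\le k$ converge in trace norm. The convergence is locally uniform in $(c,t)$ and uniform in $T$, $T'$ and $G$. This justifies the holomorphy statements and termwise integrations below.

**The loss series.** Now let $b$ denote the annihilation operators of the retained modes, whose normally ordered moments are those of $T(G)a$. Let $\hat n$ be their total photon number, and put

$$
Y(s,t)=\sum_l\frac{s^{|l|}}{l!}\,t^{\hat n}\,b^l\rho\,b^{\dagger l}\,t^{\hat n}.
$$

Thus $Y(0,1)=\rho$. For $t\in[-1,1]$, $Y(1-t^2,t)$ is the Kraus form of $\rho$ after attenuation with amplitude $t$.

The trace norms of the summands add up to $\langle(|t|^2+|s|)^{\hat n}\rangle$. Moreover $\mu_k=\langle\binom{\hat n}{k}\rangle$. By (6), $Y$ is holomorphic for $|t|^2+|s|<1+1/\nu$, and

$$
\|Y(s,t)\|_1\le2^m\qquad\text{for }|t|^2+|s|\le1+1/(2\nu).\tag{8}
$$

Its matrix elements are

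$$\langle p|Y|q\rangle=t^{|p|+|q|}\operatorname{tr}\big(s^{\hat n}b^p\rho\, b^{\dagger q}\big)/\sqrt{p!\,q!}.$$

Inserting $(1+c)^{\hat n}=\sum_lc^{|l|}b^{\dagger l}b^l/l!$ gives

$$
Y(1+c,t)=X(c,t;T,T)\qquad\text{for }|t|^2+|c|<1/\nu.\tag{9}
$$

### A.3 Proof of Theorem 3

The Schwarz lemma and Hadamard's three-circles theorem apply to trace-class-valued functions, by testing against linear functionals of norm one.

**Deformation.** In a $\gamma$-lossy circuit, replace each modulator by

$$
u_g(\zeta)=\frac{u_0+\zeta w_g}{1+u_0\zeta w_g}.
$$

For $|\zeta|\le e^\xi$ we have $|u_g(\zeta)|\le1$. The resulting transfer matrix $T_\zeta$ is a submatrix of a product of contractions, so it is a contraction. It is holomorphic in $\zeta$, and $T_1=T$. Its coefficient of $\zeta^k$ is a polynomial of degree $k$ in the $w_g$.

Since $X$ depends on $T'$ only through $\overline{T'}$, the operator $X(c,t;T_\zeta,T_{\bar\zeta})$ is holomorphic in $\zeta$. Its coefficient of $\zeta^k$ has degree $k$ in the $w_g$ and $\bar w_g$.

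**Part (c).** Put

$$H(\zeta)=\int X(-1,1;T_\zeta,T_{\bar\zeta})^{\otimes j}\,d\sigma .$$

By (7), $\|H\|_1\le\|\sigma\|(1-2\nu)^{-jm}$ for $|\zeta|\le e^\xi$. Its Taylor coefficients of orders $0,\dots,D$ vanish because $\sigma$ annihilates $\mathcal D_D$. By (9), $H(1)=\int\rho^{\otimes j}d\sigma$. The Schwarz lemma gives the claim.

**Parts (a) and (b): a small region.** Replace $\nu$ by $\nu_1$, and put $d=1/(16\nu)\le1/8$ and $M=2^{jm}\|\sigma\|$. Let $\delta=2^{-N}$ in case (a) and $\delta=e^{-\bar\xi D}$ in case (b). Define

$$F(s,t)=\int Y(s,t)^{\otimes j}d\sigma .$$

By (8), $\|F\|_1\le M$ when $|t|^2+|s|\le1+8d$. We claim that

$$
\|F(1+c,t)\|_1\le M\delta\qquad\text{for }|t|^2+|c|\le2d.\tag{10}
$$

In case (b), consider

$$H(\zeta)=\int X(\zeta^2c,\zeta t;T_\zeta,T_{\bar\zeta})^{\otimes j}d\sigma,\qquad |\zeta|\le e^{\bar\xi}\le2 .$$

It is bounded by $M$, by (7). A moment of order $k$ now carries the factor $\zeta^k$, and it has degree at most $k$ in the source features. So the coefficient of $\zeta^n$ in the integrand has total degree at most $n$ in all features. Its integral vanishes for $n\le D$. The Schwarz lemma and (9) give (10).

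In case (a), leave $T$ undeformed and take $|\zeta|\le2$. The coefficient of $\zeta^n$ consists of products of moments of total order $n$, so its integral vanishes for $n\le N$. Again (10) follows.

**Continuation in $s$.** Fix $|t|^2\le d$ and put $r_*=1+7d$. The map

$$\beta(s)=\frac{r_*(s-1)}{r_*^2-s}$$

sends the disc $|s|\le r_*$ onto the unit disc, with $|\beta(0)|=1/r_*$. If $|\beta(s)|\le1/16$, then $16r_*|s-1|\le r_*^2-1+|s-1|$. Hence

$$
|s-1|\le7d\,\frac{r_*+1}{16r_*-1}\le\frac{14}{15}d .
$$

Thus $F$ is bounded by $M\delta$ on $|\beta|\le1/16$ and by $M$ on $|\beta|\le1$. The three-circles theorem yields

$$\|F(0,t)\|_1\le M\delta^{\theta_1},\qquad\theta_1=\ln r_*/\ln16 .$$

**Continuation in $t$.** The function $F(0,t)$ obeys this bound on $|t|^2\le d$ and is bounded by $M$ on $|t|^2\le r_*$. A second application gives

$$\|F(0,1)\|_1\le M\delta^{\theta_1\theta_2},\qquad\theta_2=\ln r_*/\ln(r_*/d).$$

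Finally, $F(0,1)=\int\rho^{\otimes j}d\sigma$ and $\theta_1\theta_2=c_\nu$. ∎

### A.4 Proof of Theorem 1

**Moments of the features.** Let $\sigma_0$ and $\sigma_1$ be the $G$-marginals of $P-Q$ and $y(P-Q)$. Both have norm at most $2$ and annihilate the dictionary. Let $\delta$ bound $\|\int\rho^{\otimes2}d\sigma_i\|_1$ for $i=0,1$.

Measuring both copies gives a signed measure $\pi_i$ on pairs of outcomes, with $\|\pi_i\|\le\delta$. Also $|\pi_i|$ is dominated by the sum of the two outcome laws. If $\mathbb E(\phi^2\mid G)\le1$, the Cauchy–Schwarz inequality therefore gives

$$\Big|\int\phi\,d\pi_i\Big|\le\delta',\qquad\delta'=\sqrt{2\delta}.$$

If $|\phi|\le1$, we can take $\delta'=\delta$.

Let $e$ be a unit vector, and let $f,f'$ be the features of the two shots. Apply this bound to $e\cdot f$, $(e\cdot f)^2$ and $(e\cdot f)(e\cdot f')$. We have

$$
\mathbb E(e\cdot\hat z)^2=(1-1/S)\,\mathbb E(e\cdot f)(e\cdot f')+\mathbb E(e\cdot f)^2/S,
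$$

and $\|z\|\le1$. It follows that

$$
\|A_P-A_Q\|\le3\delta',\qquad\|C_P-C_Q\|\le2\delta',\qquad \|C_P\|,\|C_Q\|\le1.\tag{11}
$$

**Perturbation of the risk.** We claim that (11) implies

$$|R_P-R_Q|\le26\,\delta'/\ell^2.\tag{12}$$

Both risks lie in $[0,1]$, so we may assume $3\delta'\le\ell/2$. Say (C3) holds for $P$. The resolvents $Z=(A+\lambda)^{-1}$ then satisfy $\|Z_P\|\le1/\ell$, $\|Z_Q\|\le2/\ell$ and $\|Z_P-Z_Q\|\le6\delta'/\ell^2$.

Since $\|\lambda Z\|\le1$, the matrix $Z+\lambda Z^2$ has norm at most $2/\ell$ for $P$ and changes by at most $18\delta'/\ell^2$. The variance of $y$ is common to the two tasks. By (4), the risks differ by at most $8\delta'/\ell+18\delta'/\ell^2$, which proves (12).

Theorem 3 with $j=2$ now gives (a), (b) and the last case of (c).

**The other two cases of (c).** Deform an output moment to $\langle(T_{\bar\zeta}a)^q\psi,(T_\zeta a)^p\psi\rangle$. By (6), this is bounded on $|\zeta|\le e^\xi$ in terms of $p,q,m,\nu$ alone.

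If $\nu<1$, the probability of no click on a mode set $J$ is, by (9), the vacuum entry of $X(-1,0;T,T)$ formed from the rows in $J$. By (7), its deformation is bounded by $(1-\nu)^{-|J|}$.

The entries of $z$, $zz^\top$ and $\Omega$ are fixed polynomials in these quantities; for clicks this follows from inclusion–exclusion. As in Theorem 3(c), the Schwarz lemma shows that their integrals against $\sigma_0$ and $\sigma_1$ are $O(e^{-\xi D})$. The constant depends only on the receiver, $m$ and $\nu$. Thus (11) holds with $\delta'=O(e^{-\xi D})$, and (12) completes the proof. ∎

### A.5 Proof of Corollary 6

Repeat Appendices A.3 and A.4 with $u_0=0$. Then $w_g=u_g$, and $\gamma$ replaces $\xi$. Every monomial is now a constant times some $e^{i\omega\cdot G}$. The argument needs agreement only on the monomials that can occur in Taylor coefficients of order at most $D$.

Since $u_g(\zeta)=\zeta u_g$, such a monomial is a product along paths that end at retained outputs and pass at most $D$ modulators in total. Let $U$ be the set of these modulators. Each member of $U$ precedes a retained output or another member of $U$.

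List the predecessors of the outputs and ask in a fixed order whether each lies in $U$. Whenever a new member is found, append its predecessors to the list. The graph is acyclic, so this recovers $U$ from at most $B(m+D)$ binary answers. Given $U$, there are at most $\binom{3D}{D}\le2^{3D}$ monomials of degree at most $D$ in its features and their conjugates. The product of the two counts is at most $2^{(B+3)(m+D)}$. ∎

### A.6 Tools for the lower bounds

**Tasks from signed measures.** Let $\sigma$ be a signed measure on a variable $v$, with norm one and total mass zero. Draw $v$ from $|\sigma|$, and draw $G$ from a prescribed law given $v$; often $G=v$. In task $P_\sigma$, let $y$ be the sign of $\sigma$ at $v$. In task $Q_\sigma$, let $y$ be an independent fair sign.

A statistic $\phi$ has equal means in the two tasks if $\sigma$ annihilates $\mathbb E[\phi(G,1)-\phi(G,-1)\mid v]$. Task $Q_\sigma$ has risk $1$. Task $P_\sigma$ has $C=\int\mathbb E(z\mid v)\,d\sigma$, and its risk is below $1$ whenever $C\ne0$. For a scalar bounded feature we have $A\le1$, so (4) gives

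$$
R_{Q_\sigma}-R_{P_\sigma}\ge C^2/(1+\lambda).\tag{13}
$$

**One thermal mode.** A thermal source with mean photon number $\nu$ has brightness $\nu$. After transmission with real amplitude $T$, it clicks with probability

$$g(T)=\frac{\nu T^2}{1+\nu T^2}.$$

On $[1/5,1]$ we have $g'\ge g_0:=2\nu/(5(1+\nu)^2)$. Products of amplitudes are realized by concatenation. Convex combinations are realized by splitting and recombining a mode.

**The recentring loop.** Take a loop of delay one that contains a modulator held at the value $u$. Couple it to a rail by the fixed gate

$$
\begin{pmatrix}-u_0&\sqrt{1-u_0^2}\\ \sqrt{1-u_0^2}&u_0\end{pmatrix}.
$$

The amplitude for a delay of $k$ bins is $h_0=-u_0$ for $k=0$ and $h_k=(1-u_0^2)u_0^{k-1}u^k$ for $k\ge1$. These amplitudes sum to $w$. Spread one mode evenly over $n$ input bins and recombine the $n$ output bins evenly. The total amplitude is $\sum_{k<n}(1-k/n)h_k$, which tends to $w$.

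On sign windows, after a fixed phase, the limit is $e^{-\xi}x_\alpha$. A product of $k$ signs can therefore be realized with amplitude $e^{-\xi k}$, to any precision. For $\lambda>0$ the risk is continuous in the amplitudes, and $E_D$ is a supremum. We may thus use the limiting amplitudes when bounding $E_D$.

### A.7 Proof of Proposition 5

Suppose that $\phi_1,\dots,\phi_K$ are $0$-sufficient. Let $\Phi$ be the span of $1$ and the functions $\phi_i(\cdot,1)-\phi_i(\cdot,-1)$. For every circuit, every coordinate of $z$ lies in $\Phi$. Otherwise a finitely supported $\sigma$ would annihilate $\Phi$ but not $z$, and $P_\sigma,Q_\sigma$ would have equal statistics and different risks.

Fix a coordinate and a Gaussian covariance $V$. Let $F_V(t)$ be the mean of that coordinate in the zero-mean Gaussian state with covariance $I+t^2(V-I)$. This state is $Y(1-t^2,t)$, so $F_V$ is analytic near $[-1,1]$. By (9) and Wick's theorem, its Taylor coefficients $F_k(V)$ at $0$ are polynomials in $V$.

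For small $t$ this state has brightness at most $\nu$. Send each of its modes through a balanced interferometer with modulators of gains $\pm\kappa$. The amplitude is $e^{-\gamma}\cos\kappa G$, so the function $G\mapsto F_V(te^{-\gamma}\cos\kappa G)$ lies in $\Phi$.

Since $\Phi$ is finite dimensional, differentiating in $t$ gives $F_k(V)\cos^k\kappa G\in\Phi$ for all $k$. The powers of the cosine are linearly independent. Hence $F_V$ is a polynomial in $t$.

If $V\succeq I$, then $I+t^2(V-I)$ is a covariance for all real $t$. Applying the analyticity statement to these covariances shows that $F_V$ is analytic on the whole real line. It is also bounded, so it is constant.

Each polynomial $F_k$ with $k\ge1$ thus vanishes on a set with nonempty interior, and so vanishes identically. Then $F_V(1)=F_V(0)$ for every $V$. The mean feature equals its vacuum value on all zero-mean Gaussian states, contrary to the hypothesis. ∎

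### A.8 Proof of Proposition 7

Use two parallel lines divided into $k$ blocks, with a fixed switch before each block and after the last. In block $i$, the first line has $n_0$ modulators of gain $\kappa$ driven by $G_i$. The second has $n_0$ modulators of gain zero. The branching is $2$.

Take $G_i=x_i\pi/(2n_0\kappa)$ with $x_i=\pm1$. For any $J\subseteq\{1,\dots,k\}$, the switches and a fixed phase realize the amplitude $\tau\chi_J$, where $\tau=e^{-\gamma n_0k}$ and $\chi_J=\prod_{i\in J}x_i$. Combine it with a bypass to get $T=(2+\tau\chi_J)/3$. For a thermal source, the click probability is a constant plus $\beta\chi_J$, with $\beta\ge g_0\tau/3$.

Suppose $K<2^{k-1}$, and form $\Phi$ as in Appendix A.7, restricted to this cube with its uniform measure. The $2^k$ functions $\chi_J$ are orthonormal and $\dim\Phi\le2^{k-1}$. So for some $J$, the component $h$ of $\chi_J$ orthogonal to $\Phi$ has $\|h\|_2^2\ge1/2$.

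The measure $\sigma$ with density $h/\|h\|_1$ annihilates $\Phi$, and

$$\int\chi_J\,d\sigma=\|h\|_2^2/\|h\|_1\ge2^{-1/2}.$$

By (13), two tasks with equal statistics have risks differing by at least $g_0^2\tau^2/(18(1+\lambda))$. This proves the claim with $c=g_0^2/(18(1+\lambda))$. ∎

### A.9 Proof of Proposition 9

Unused retained modes are left in vacuum.

**(a)** Let $x_0,\dots,x_{D+1}$ be independent fair signs and put $\chi=x_1\cdots x_{D+1}$. Define tasks $P_\pm$ by $\mathbb E(y\mid x)=(x_0\pm\chi)/2$. Their densities differ by a multiple of $y\chi$, so $y$ and any $D$ components have the same joint law in both.

Detect clicks of a thermal source after the amplitude

$$
T=\tfrac15\big(3+e^{-\xi}x_0+e^{-\xi(D+1)}\chi\big)\in[1/5,1].
$$

The two tasks have the same $A\le1$. Their cross-covariances are $C_\pm=(\beta_0\pm\beta_1)/2$, where

$$\beta_0=\mathbb E(zx_0)\ge g_0e^{-\xi}/5,\qquad\beta_1=\mathbb E(z\chi)\ge g_0e^{-\xi(D+1)}/5 .$$

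Therefore

$$
R_{P_-}-R_{P_+}=\beta_0\beta_1\frac{A+2\lambda}{(A+\lambda)^2}\ge\frac{g_0^2}{25(1+\lambda)}\,e^{-\xi(D+2)}.
$$

For the normalized photon number, $g(T)$ is replaced by a positive multiple of $T^2$, and only $g_0$ changes.

For the remaining parts, put $k=\lfloor\ln2/\xi\rfloor\ge\ln2/(2\xi)$ and $\tau=e^{-\xi k}\ge1/2$. Divide the signs into groups of $k$, with products $\chi_1,\chi_2,\dots$. Given these products, draw the signs uniformly. A function of fewer than $k(n+1)$ signs involves at most $n$ complete groups. Its conditional mean is therefore a polynomial of degree at most $n$ in the $\chi_i$.

**(b)** Give retained mode $i$ its own thermal source and the amplitude $(2+\tau\chi_i)/3$. The $m$ clicks are conditionally independent. Changing $\chi_i$ changes the $i$th click probability by at least $d_0=g_0/3$.

The Gilbert–Varshamov bound gives at least $e^{m/8}$ words in $\{\pm1\}^m$ at mutual distance at least $m/4$. Keep $\lfloor e^{md_0^2/8}/4\rfloor$ of them. By Hoeffding's inequality, thresholding the signed click count on the differing coordinates distinguishes any two of them with error at most $e^{-md_0^2/8}$. By a union bound, the word $(\chi_i)$ can be decoded with error at most $1/4$.

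For a small $c_1(\nu)>0$ and $m\ge m_0$, this code has more than $\sum_{n\le c_1m}\binom mn$ words. It therefore carries a signed measure $\sigma$ of norm one that annihilates all polynomials of degree at most $c_1m$. The tasks $P_\sigma,Q_\sigma$ are admissible for every $D<k(\lfloor c_1m\rfloor+1)$.

Let the feature be the sign of $\sigma$ at the decoded word. Then $C\ge1/2$, and (13) gives the claim.

**(c)** Use the amplitude $T=(\tau/n)\sum_{i\le n}\chi_i$. Given $v=\cos\theta$, let the $\chi_i$ be independent with mean $v$. For $j\ge1$ take $\sigma=\frac12\cos(2j\theta)\,d\theta$ on $[0,\pi]$. It has norm one and annihilates the polynomials in $v$ of degree below $2j$. So $P_\sigma,Q_\sigma$ are admissible for $D=2jk-1$.

Put $s=\tau\sqrt\nu\in[\sqrt\nu/2,\sqrt\nu]$. As $n\to\infty$, the law of large numbers gives

$$
|C|\to\frac12\left|\int_0^\pi\frac{\cos2j\theta\,d\theta}{1+s^2\cos^2\theta}\right|
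=\frac{\pi\,e^{-2j\operatorname{arsinh}(1/s)}}{2\sqrt{1+s^2}}\ge\frac{e^{-4j/\sqrt\nu}}{\sqrt{1+\nu}}.
$$

Since $8j=4(D+1)/k\le12\xi(D+1)$, the claim follows from (13). ∎

### A.10 Proof of Proposition 10

Fix admissible tasks $P,Q$ on $n$ signs, together with a circuit and a receiver, whose risk gap exceeds $\varepsilon$. For large $L$, choose a prime $p\ge n$ with $L/(4n)\le p\le L/n$. Index $np$ drive components by $\{1,\dots,n\}\times\mathbb F_p$.

For each polynomial $\pi$ over $\mathbb F_p$ of degree at most $D$, place the $i$th sign at position $(i,\pi(i))$ and let the circuit read it there. Make all other components independent fair signs. This gives $p^{D+1}$ pairs $P_\pi,Q_\pi$, each with the original gap.

Let $h_\pi$ be the density of $P_\pi-Q_\pi$ with respect to the uniform measure on signs and labels. Each Walsh character in $h_\pi$ involves at least $D+1$ window positions, all on the graph of $\pi$. Two distinct graphs share at most $D$ positions. The $h_\pi$ are therefore orthogonal, and they have a common norm $H$ independent of $L$.

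Given $K$ statistics, let $\Phi$ be their span together with $1$. For some $\pi$, the orthogonal projection $e$ of $h_\pi$ onto $\Phi$ satisfies

$$
\|e\|_1^2\le\|e\|_2^2\le(K+1)H^2/p^{D+1}.
$$

It has mean zero, because $h_\pi$ has mean zero and $1\in\Phi$. Regard its positive and negative parts $e_\pm$ as measures, and define the tasks

$$
P'=\frac{P_\pi+e_-}{1+\|e\|_1/2},\qquad Q'=\frac{Q_\pi+e_+}{1+\|e\|_1/2}.
$$

Their difference is proportional to $h_\pi-e$, which is orthogonal to $\Phi$. So $P'$ and $Q'$ have the same statistics.

They lie within $\|e\|_1$ of $P_\pi$ and $Q_\pi$ in total variation norm. For $\lambda>0$ and bounded features, the risk (4) is Lipschitz in that norm, with a constant depending only on $\lambda$. Hence the gap still exceeds $\varepsilon$ if $(K+1)/p^{D+1}$ is below a positive constant independent of $L$. An $\varepsilon$-sufficient family must therefore have $K\ge c'L^{D+1}$ for all large $L$. ∎
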